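# An efficient symmetric goodness-of-fit test for multinomial distributions with many cells

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the number of cells of a multinomial distribution grows with the sample size, the ranking of the classical goodness-of-fit tests depends on the alternative. We construct one explicit test of uniformity that is asymptotically as efficient, as the level tends to zero, as the best symmetric test designed for the true alternative. Its statistic is the log-likelihood ratio of the binomially thinned frequencies of frequencies. If both error probabilities tend to zero, no condition on the number of cells or on the alternative is needed. At non-degenerate power the test is efficient against all alternatives when the number of cells is at most $n^{1+o(1)}$, and no test has this property for polynomially larger numbers of cells. We also obtain a formula for the optimal sample size and extend the results to non-uniform hypotheses.

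**Keywords.** Intermediate efficiency, Bahadur efficiency, symmetric statistics, sparse multinomial distribution, binomial thinning.

**MSC (2020):** 62G10, 62G20

## 1. Introduction

Suppose that $n$ independent observations fall into $N$ cells with probabilities $P=(p_1,\dots,p_N)$, producing frequencies $\eta_1,\dots,\eta_N$. We test $H_0:P=P_0=(p_{01},\dots,p_{0N})$, where all $p_{0i}>0$, and write $\varepsilon_i=p_i/p_{0i}-1$. The main case is the uniform hypothesis. It is usually tested by an $h$-test, which rejects for large values of

$$S_n^h=\sum_{i=1}^N h(\eta_i).\tag{1.1}$$

The chi-square, log-likelihood ratio, power divergence and empty cell tests are of this form. The model is called very sparse, sparse or dense according as $\lambda_n=n/N$ tends to zero, to a positive number or to infinity.

For fixed $N$ and rapidly decreasing levels, Hoeffding (1965) showed that the likelihood ratio test is asymptotically optimal against all alternatives. For growing $N$ the known comparisons disagree. In the sparse model the chi-square test is Pitman optimal among $h$-tests (Holst 1972, Ivchenko and Medvedev 1978), yet it is inferior to the likelihood ratio test in Bahadur's sense (Quine and Robinson 1985).

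Mirakhmedov (2022) located this reversal using the intermediate asymptotic relative efficiency (IARE) of Kallenberg (1983). Put $\varepsilon(n)=N^{-1}\sum\varepsilon_i^2$ and let $\max|\varepsilon_i|\to0$. Then the IARE of the chi-square test with respect to the likelihood ratio test exceeds 1 for $n^{-1/2}\ll\varepsilon(n)\ll n^{-1/3}$, and it vanishes for $\varepsilon(n)\gg n^{-1/3}\log^{2/3}n$.

We ask whether a choice among these tests is needed at all, and show that it is not. One test is asymptotically at least as efficient as every test that is invariant under permutations of the cells. The competitor need not have the form (1.1), and it may be chosen with knowledge of the alternative.

The closest earlier result is that of Blanc, Canonne and Waingarten (2025). In the competitive framework of Acharya et al. (2011), they match the best symmetric test of uniformity up to a polylogarithmic factor in the sample size. Our factor is $1+o(1)$ as the level tends to zero. Sharp constants were known for minimax problems with a prescribed $\ell_1$ separation, in particular regimes (Huang and Meyn 2013, Gupta and Price 2022, Dang et al. 2023). For a general hypothesis the minimax $\ell_1$ sample size is known up to constant factors (Valiant and Valiant 2017, Zhang 2026).

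Section 2 states the results. Section 3 contains the proofs and is followed by concluding comments.

## 2. Main Results

Let $\pi_\lambda$ be the Poisson law with mean $\lambda$, and let $\mathrm{KL}$ denote the Kullback–Leibler divergence. Divide the cells into classes $I_1,\dots,I_K$, of sizes $N_1,\dots,N_K$, such that $p_{0i}=q_j$ for $i\in I_j$. For the uniform hypothesis $K=1$.

A function of the frequencies is *symmetric* if it is invariant under permutations of the cells within classes. Tests may be randomized. Throughout,

$$t=\log(1/\alpha),\qquad \Theta=\max_i p_i/p_{0i},$$

where $\alpha$ is the level. For a sample of size $n$ and $0<z<1$ define

$$\hat\mu_{jr}=\sum_{i\in I_j}\binom{\eta_i}{r}z^r(1-z)^{\eta_i-r},\qquad W_z=\sum_{j=1}^K\sum_{r\ge0}\hat\mu_{jr}\log\frac{\hat\mu_{jr}}{N_j\,\pi_{znq_j}(r)}.\tag{2.1}$$

Here $\hat\mu_{jr}$ is the expected number of cells of class $j$ left with $r$ observations when each observation is kept with probability $z$; compare Good and Toulmin (1956). The **$W$-test** rejects $H_0$ when

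$$W_z\ge\sqrt z\,t,\qquad\text{where } z=\exp\big(-10\sqrt{K/t}\big).\tag{2.2}$$

**Proposition 2.1.** The $W$-test has size at most $\alpha$ for all $n$, $N$ and $P_0$.

### 2.1. Efficiency of the $W$-test

**Theorem 2.1.** For every $\delta\in(0,1)$ there is a constant $C=C(\delta)$ with the following property. Let $t\ge CK$ and $n\ge C$. Suppose that some symmetric test of level $\alpha$, based on $n$ observations, has type II error at most $\beta\in(0,1-\delta]$ at an alternative $P$. Assume that at least one of the following holds:

(a) $\beta\le1/C$;

(b) $nq_j\ge\delta N_j^{-1/C}$ for all $j$;

(c) $\log\Theta\le t/C$.

Then the $W$-test of level $\alpha$, based on any $m\ge(1+\delta)n$ observations, has type II error at most $\beta$ at $P$.

Let $n^*=n^*(\alpha,\beta,P)$ be the least sample size at which some symmetric test of level $\alpha$ has type II error at most $\beta$ at $P$. Let $n_W$ be the least sample size from which on the $W$-test has this property. Clearly $n_W\ge n^*$.

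**Corollary 2.1.** Let $H_0$ be uniform. Let $N$, $P$, $\alpha$ and $\beta$ vary so that $\alpha\to0$, $\limsup\beta<1$ and $n^*\to\infty$. Then $n_W/n^*\to1$ in each of the following cases:

(a) $\beta\to0$;

(b) $N\le (n^*)^{1+o(1)}$;

(c) $\log\max_i Np_i=o(\log(1/\alpha))$.

**Remark 2.1.** Case (a) allows both errors to decrease at arbitrary rates. Case (b) covers all alternatives in sparse and dense models, in both Kallenberg's and Bahadur's settings. Case (c) covers all alternatives with $\max|\varepsilon_i|\to0$, in all three models.

We compare two sample sizes on the same cells and at the same alternative. Mirakhmedov (2022) lets the number of cells follow each test's sample size, a convention that has no meaning for an arbitrary $P$.

### 2.2. The optimal sample size

For $P\ne P_0$ and $s>0$ put

$$D(s)=\sum_{j=1}^K N_j\,\mathrm{KL}\Big(\frac1{N_j}\sum_{i\in I_j}\pi_{sp_i}\,\Big\|\,\pi_{sq_j}\Big).$$

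This function is positive and continuous, and $D(s)/s$ is non-decreasing by (3.2) below. Hence the equation $D(s)=t$ has a unique root $s_\alpha$.

**Theorem 2.2.** For every $\delta\in(0,1)$ there is $C=C(\delta)$ such that the following holds whenever $t\ge C(K+\log\Theta)$.

(i) If $n\le(1-\delta)s_\alpha$, every symmetric test of level $\alpha$ has power at most $\delta$ at $P$.

(ii) If $n\ge(1+\delta)s_\alpha$, some level $\alpha$ test based on a statistic $\sum_j\sum_{i\in I_j}h_j(\eta_i)$ has power at least $1-\delta$ at $P$.

(iii) If $n\ge(1+\delta)s_\alpha$, the $W$-test has power at least $1-\delta$ at $P$.

Thus $n^*\sim s_\alpha$ for fixed $\beta$ as $t/(K+\log\Theta)\to\infty$. Moreover, nothing is lost by restricting attention to $h$-tests, provided $h$ may depend on the alternative. For the intermediate alternatives of Mirakhmedov (2022), the optimal exponent $D(n)$ takes a simple form.

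**Lemma 2.1.** If $H_0$ is uniform and $(1+\lambda_n)\max\varepsilon_i^2\to0$, then $D(n)\sim n^2\varepsilon^2(n)/(4N)$.

### 2.3. Hypotheses without symmetry

When all $p_{0i}$ are distinct, the $W$-test can be applied after rounding them. The resulting test is nearly minimax among all tests, for all divergences and all separations at once. For a convex $\varphi:[-1,\infty)\to[0,\infty]$ with $\varphi(0)=0$, and for $\rho>0$ and $0<u\le1$, put

$$\mathcal A(\varphi,\rho,u)=\Big\{P:\ \sum_i p_{0i}\,\varphi(u\varepsilon_i)\ge\rho\Big\}.$$

**Theorem 2.3.** For every $\delta\in(0,1)$ there is $C=C(\delta)$ such that, whenever

$$t\ge C\big(1+\log(\max p_{0i}/\min p_{0i})\big),$$

there are level $\alpha$ tests $\Psi_m$, based on $m$ observations and depending only on $P_0,\alpha,\delta$, with the following property.

Let $n\ge C$ and $m\ge(1+\delta)n$. Let $0<\beta\le1-\delta$, with $\beta\le1/C$ or $n\min p_{0i}\ge\delta$. If some level $\alpha$ test based on $n$ observations has type II error at most $\beta$ throughout $\mathcal A(\varphi,\rho,1)$, then $\Psi_m$ has type II error at most $\beta$ throughout $\mathcal A(\varphi,\rho,1-\delta)$.

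### 2.4. When no efficient test exists

The condition $K=o(t)$ and the range of $N$ in Corollary 2.1(b) cannot be relaxed, whatever test is used.

**Theorem 2.4.** (i) For every $A\ge2$ there are $c,t_0>0$ with the following property. Let $t_0\le t\le AK$ and $1/A\le\beta\le1-1/A$, and let $\psi_m$ be any level $\alpha$ tests based on $m$ observations. Then there are arbitrarily large $m$ and alternatives $P$ such that $m\ge(1+c)n^*(\alpha,\beta,P)$, while the type II error of $\psi_m$ at $P$ exceeds $\beta$.

(ii) Let $H_0$ be uniform and $N=N(n)\ge n^{1+\gamma}$ for some $\gamma>0$. There are $c>0$, levels $\alpha_n\to0$ and two sequences of alternatives such that the following holds for large $n$. At each alternative, the largest power of a symmetric level $\alpha_n$ test based on $n$ observations lies in $[c,1-c]$. Every symmetric level $\alpha_n$ test based on at most $(1+c)n$ observations falls short of this power by at least $c$ at one of the two alternatives.

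## 3. Proofs

We begin with auxiliary inequalities, of which Proposition 3.1 is the main one. We then prove the statements of Section 2, postponing case (c) of Theorem 2.1 until after Theorem 2.2.

We write $Qf$ for $\int f\,dQ$. The constant $C_1$ may change from line to line and depends only on the fixed tolerances and thinning parameters.

The $z$-thinning of a vector of counts keeps each observation independently with probability $z$. We denote by $T_zf(x)$ the expectation of $f$ at the $z$-thinning of $x$.

Three known facts will be used. The first is the variational inequality

$$Qf\le\mathrm{KL}(Q\|R)+\log Re^f.\tag{3.1}$$

Second, if $Q$ has finite mean $a$ and $Q^{(z)}$ is its $z$-thinning, then

$$\mathrm{KL}(Q^{(z)}\|\pi_{z\lambda})\le z\,\mathrm{KL}(Q\|\pi_\lambda).\tag{3.2}$$

For $\lambda=a$ this is Lemma 1 of Yu (2009). The general case follows from $\mathrm{KL}(Q\|\pi_\lambda)=\mathrm{KL}(Q\|\pi_a)+a\log(a/\lambda)-a+\lambda$. In particular, $W_z/z$ is non-decreasing in $z$.

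Third,

$$\binom nr w^r(1-w)^{n-r}\le(1-w)^{-1}\pi_{nw}(r).\tag{3.3}$$

Indeed, the logarithm of the ratio of the two probabilities is $nw+n\log(1-w)+\sum_{l<r}\log\frac{1-l/n}{1-w}$. The last sum is at most

$$-\log(1-w)+n\int_0^w\log\frac{1-u}{1-w}\,du=-\log(1-w)-nw-n\log(1-w).$$

Hence the $w$-thinning of a multinomial vector has density at most $(1-w)^{-1}$ with respect to independent Poisson variables with means $wnp_i$.

Now fix $\lambda_1,\dots,\lambda_K>0$. Let $\Pi_\lambda$ be the law of $N$ independent Poisson variables with mean $\lambda_j$ in class $j$. Define

$$H_z(x)=\sup\{(T_z\psi(x))^2:\ \psi\text{ symmetric},\ \Pi_{z\lambda}\psi^2\le1\},\qquad M(z)=\prod_{r\ge1}(1-z^r)^{-1}.$$

Let $R_x$ be the law of the $z$-thinning of $x$, averaged over permutations within classes. Let $W_z(x)$ be (2.1) with $\eta=x$ and with $\lambda_j$ in place of $nq_j$.

**Lemma 3.1.** We have $0\le W_z(x)\le\mathrm{KL}(R_x\|\Pi_{z\lambda})\le\log H_z(x)$, and $\Pi_\lambda H_z\le M(z)^K$.

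**Proof.** The divergence from a product law is at least the sum of the marginal divergences, and this sum is $W_z(x)$. For symmetric $\psi$ we have $T_z\psi(x)=R_x\psi$, so $H_z(x)=\Pi_{z\lambda}(dR_x/d\Pi_{z\lambda})^2$. Jensen's inequality gives the upper bound on the divergence.

Since $H_z$ factorizes over classes, we may take $K=1$. Let $c_r(\cdot;\lambda)$ be the orthonormal Charlier polynomials, defined by

$$\sum_{r\ge0}(\lambda^r/r!)^{1/2}a^r c_r(x;\lambda)=(1+a)^xe^{-\lambda a}.\tag{3.4}$$

From (3.4), $T_zc_r(\cdot;z\lambda)=z^{r/2}c_r(\cdot;\lambda)$. The normalized symmetrizations of the products $\prod_i c_{r_i}(x_i;z\lambda)$ form an orthonormal basis of the symmetric functions. The function $H_z$ is the sum of $(T_z\psi)^2$ over this basis. Therefore

$$\Pi_\lambda H_z=\sum_{r_1\ge\dots\ge r_N\ge0}z^{r_1+\dots+r_N}\le M(z).\qquad\square\tag{3.5}$$

For $K=1$ put

$$V(x)=\sup\Big\{2\sum_i\log T_zg(x_i):\ g\ge0,\ \|g\|=1\Big\}\ge0,$$

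where the norm is that of $L^2(\pi_{z\lambda})$. This definition applies to vectors $x$ of any length.

The next lemma reduces arbitrary symmetric functions to products. It is analogous to the post-selection technique of Christandl, König and Renner (2009). Han and Niles-Weed (2024) use related permanent bounds for permutation mixtures.

**Lemma 3.2.** For $K=1$ we have $e^V\le H_z$ and $H_{z^2}\le M(z)e^V$.

**Proof.** The first inequality follows on taking $\psi=\prod_i g(x_i)$.

For the second, note that the densities of the $z^2$-thinnings of $x_i$ and $x_l$ with respect to $\pi_{z^2\lambda}$ have inner product

$$G_{il}=\sum_r z^{2r}c_r(x_i;\lambda)c_r(x_l;\lambda).$$

Hence $H_{z^2}(x)=\operatorname{per}(G)/N!$. Let $\zeta_r$ be independent standard complex normal variables, and put $g=\sum_r z^{r/2}\zeta_r c_r(\cdot;z\lambda)$. The Gaussian vector $(T_zg(x_i))_i$ has covariance $G$. By Wick's formula and the inequality $|T_zg|\le T_z|g|$,

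$$\operatorname{per}(G)=E\prod_i|T_zg(x_i)|^2\le e^{V(x)}E\|g\|^{2N}.$$

Finally, $\|g\|^2=\sum z^r|\zeta_r|^2$ and $E|\zeta_r|^{2k}=k!$. So $E\|g\|^{2N}$ equals $N!$ times the sum in (3.5). $\square$

**Proposition 3.1.** Let $Y_1,\dots,Y_N$ be independent non-negative integer variables with arbitrary laws $Q_i$. Put

$$\mathcal D(Y)=\sum_j N_j\,\mathrm{KL}\Big(\frac1{N_j}\sum_{i\in I_j}Q_i\,\Big\|\,\pi_{\lambda_j}\Big).$$

Then, for all $z,\tau\in(0,1)$,

$$E\log H_z(Y)\le(1+\tau)\mathcal D(Y)+C_1(z,\tau)K.$$

**Proof.** We may take $K=1$. Write $\pi=\pi_\lambda$, $\bar Q=N^{-1}\sum Q_i$ and $d=\mathrm{KL}(\bar Q\|\pi)$, and assume $d<\infty$. Since $z$ and $\tau$ are arbitrary, by Lemma 3.2 it suffices to show, for $\tau\le1/2$, that

$$EV(Y)\le(1+3\tau)Nd+24\tau^{-2}\log M(z).\tag{3.6}$$

Draw $L=\lceil\tau^2N/6\rceil$ independent uniform indices $i_1,\dots,i_L$. Put $Y_l^*=Y_{i_l}$ if the index $i_l$ appears for the first time, and otherwise draw $Y_l^*$ afresh from $Q_{i_l}$. The variables $Y_l^*$ are independent with law $\bar Q$. By (3.1) and Lemmas 3.1 and 3.2,

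$$EV(Y^*)\le Ld+\log M(z).\tag{3.7}$$

Let $p=1-(1-1/N)^L$ and $\omega=L/(Np)-1\ge0$. Bonferroni's inequality gives $p\ge(L/N)(1-\tau^2/12)$, so $\omega\le\tau^2/6$ and $p\ge\tau^2/12$. For any function $f$ bounded below,

$$p^{-1}E\Big[\sum_l f(Y_l^*)\,\Big|\,Y\Big]=\sum_i f(Y_i)+\omega N\bar Qf.\tag{3.8}$$

Take $g\ge0$ with $\|g\|=1$, and put $u=T_zg$ and $b=1-\pi u\ge0$. Then $\pi(u-1)^2\le\|g-1\|^2=2b$. Define

$$g_1=\tau+(1-\tau)g,\qquad u_1=T_zg_1,\qquad f=2\log(u_1/\|g_1\|).$$

We have $\|g_1\|^2=1-2\tau(1-\tau)b\le e^{-\tau b}$. Concavity of the logarithm then gives

$$f\ge2(1-\tau)\log u+\tau b.$$

Next, $1/u_1=2-u_1+(u_1-1)^2/u_1$ and $u_1\ge\tau$, so $\pi(1/u_1)\le1+3b/\tau$. Applying (3.1) to $\log(1/u_1)$ we obtain

$$-\bar Qf\le2d+6b/\tau.$$

Insert these two bounds into (3.8) and use $\sum_l f(Y_l^*)\le V(Y^*)$:

$$p^{-1}E[V(Y^*)\mid Y]\ge2(1-\tau)\sum_i\log u(Y_i)+Nb(\tau-6\omega/\tau)-2\omega Nd.$$

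The middle term is non-negative. Drop it, take the supremum over $g$, and then take expectations. By (3.7),

$$(1-\tau)EV(Y)\le(1+3\omega)Nd+p^{-1}\log M(z),$$

which implies (3.6). $\square$

The last auxiliary lemma uses symmetry to make influences small, as in Friedgut and Kalai (1996).

**Lemma 3.3.** For $z,a\in(0,1)$ there are an integer $L$ and $c>0$ with the following property. Let $S_1$ be a $z$-thinning of a finite set, and let $S_2$ be a $z$-thinning of $S_1$. Let $f$ and $g$ be $[0,1]$-valued functions of subsets, invariant under a permutation group whose orbits all have at least $L$ elements. If $Ef(S_1)\ge a$ and $Eg(S_2)\ge a$, then $Ef(S_1)g(S_2)\ge c$.

**Proof.** The pairs of membership indicators are i.i.d., with correlation $\varrho=\sqrt{z/(1+z)}<1$. The influence of a coordinate on a function is the expected conditional variance of the function given the other coordinates.

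Theorem 1.14 of Mossel (2010) states that, for any $c>0$,

$$Efg\ge\Gamma_\varrho(Ef,Eg)-c,$$

provided all influences of $f$ and $g$ are below a threshold depending only on $z$ and $c$. Here $\Gamma_\varrho(a,b)$ is the probability that $Z_1\le\Phi^{-1}(a)$ and $Z_2\ge\Phi^{-1}(1-b)$, for standard normal variables with correlation $\varrho$. Take $c=\Gamma_\varrho(a,a)/3>0$.

Smooth $f$ and $g$ by resampling each coordinate with probability $\gamma$. This preserves their range, means and invariance, and multiplies their components of degree $k$ by $(1-\gamma)^k$. It changes $Efg$ by at most $\sup_k2k\gamma\varrho^k$, which is at most $c$ for small $\gamma$.

The influences of each smoothed function sum to at most $\sup_kk(1-\gamma)^{2k}\le1/\gamma$, and they are constant on orbits. Each is therefore at most $1/(\gamma L)$, and it remains to take $L$ large. $\square$

**Proof of Proposition 2.1.** Put $\sigma=10\sqrt{K/t}$, $z=e^{-\sigma}$ and $w=z^{1/8}$. By (3.2), rejection implies $W_{w^2}\ge z^{-1/4}t$.

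Let $Y$ be the $w$-thinning of $\eta$. By convexity, $W_{w^2}(\eta)\le E[W_w(Y)\mid\eta]$, where $W_w(Y)$ is formed with $\lambda_j=wnq_j$. Jensen's inequality, (3.3) and Lemma 3.1 give

$$E_0\exp W_{w^2}\le(1-w)^{-1}M(w)^K.$$

We have $-\log(1-w)\le8/\sigma$ and

$$\log M(w)=\sum_{k\ge1}\frac{w^k}{k(1-w^k)}\le\frac{8\pi^2}{6\sigma}<\frac{14}{\sigma}.$$

Also $z^{-1/4}t\ge t+\sigma t/4=t+25K/\sigma$. By Markov's inequality the size is at most $e^{-t}$. $\square$

**Proof of Theorem 2.1, cases (a) and (b).** Put $z=(1+\delta)^{-1/5}$, $\kappa=\delta(1-z)/2$ and $\lambda_j=mq_j$. Choose $\tau\in(0,\kappa/2)$ such that $(1-4\tau)(1+\tau)^{-2}>\sqrt z$.

For large $C$ the thinning parameter in (2.2) exceeds this $z$. Since $W_z/z$ is non-decreasing, the $W$-test then rejects whenever $W_z\ge\sqrt z\,t$.

For a test $\phi$ based on $k\le m$ observations and a sample $x$ of size $m$, let $U_\phi(x)$ be the average of $\phi$ over all subsamples of size $k$. We first prove a deterministic statement.

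*Claim.* Let $k\le z^3m$, and let $\phi$ be symmetric with size at most $\alpha/\kappa$. Suppose that $U_\phi(x)\ge1-\tau$, or that (b) holds and $U_\phi(x)\ge\kappa$. Then $W_z(x)\ge\sqrt z\,t$, provided $C$ is large enough.

For a vector of counts $y$, let $\psi(y)$ be the average of $\phi$ over its subsamples of size $k$, and put $\psi(y)=0$ if $y$ has fewer than $k$ observations. Then $\Pi_{z^2\lambda}\psi^2\le\alpha/\kappa$. Forming $H_z$ and $\mathcal D$ with the means $z\lambda_j$, we get

$$\log H_z(y)\ge\max\{0,\ t+\log\kappa+2\log T_z\psi(y)\}.\tag{3.9}$$

Let $S_1$ be a $z$-thinning of the observations of $x$, and let $S_2$ be a $z$-thinning of $S_1$. We identify a set of observations with its vector of frequencies. For large $m$ we have $|S_2|\ge k$ with probability at least $1-\tau$. Hence

$$E\,T_z\psi(S_1)=E\psi(S_2)\ge(1-\tau)U_\phi(x).$$

Suppose first that $U_\phi(x)\ge1-\tau$. Then $T_z\psi(S_1)\ge1/2$ with probability at least $1-4\tau$. The coordinates of $S_1$ are independent and $\mathcal D(S_1)=W_z(x)$. By (3.9) and Proposition 3.1,

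$$(1+\tau)W_z(x)\ge(1-4\tau)t-C_1K,$$

which proves the Claim in this case.

Now suppose that (b) holds and $U_\phi(x)\ge\kappa$, so that $E\psi(S_2)\ge\tau$. Take $L$ and $c$ from Lemma 3.3 with $a=\tau$.

Let $O_{jr}$ be the set of observations lying in cells of class $j$ with frequency $r$. These sets are the orbits of a group preserving $\psi$. It is generated by permutations within a cell and by exchanges of cells with the same class and frequency. Let $F$ be the union of the orbits with fewer than $L$ elements. In each class, $F$ contains at most $L^2$ observations, all in cells of frequency below $L$.

There is $F_0\subset F$ such that $g(S_2\setminus F)=\psi(F_0\cup(S_2\setminus F))$ has mean at least $\tau$. Let $f(S_1\setminus F)$ be the indicator of the event $E[g\mid S_1]<c$. Then $Efg<c$, so Lemma 3.3 gives $Ef<\tau$.

The vector $Y=F\cup S_1$ has independent coordinates. With probability at least $1-\tau$ it satisfies

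$$T_z\psi(Y)\ge c\min(z,1-z)^{KL^2}.$$

By (3.9) and Proposition 3.1, $(1+\tau)\mathcal D(Y)\ge(1-\tau)t-C_1K$. The Claim will therefore follow from

$$\mathcal D(Y)\le(1+\tau)W_z(x)+C_1K.\tag{3.10}$$

To prove (3.10), fix a class $j$. Put $\ell(a,b)=a\log(a/b)-a+b$, $a_r=\hat\mu_{jr}$ and $b_r=N_j\pi_{z\lambda_j}(r)$. The class contributes $\sum_r\ell(a_r,b_r)$ to $W_z(x)$ and $\sum_r\ell(a'_r,b_r)$ to $\mathcal D(Y)$. Here $a'$ is obtained from $a$ by moving a total mass of at most $L^2$ upwards within $\{0,\dots,L-1\}$. Write

$$\ell(a,b)=\ell(a,b\vee1)+a\log^+(1/b)-(1-b)^+.$$

The function $\chi(u)=\sqrt{\ell(u,1)}$ satisfies $|\chi(u)-\chi(v)|\le C_1(|u-v|^{1/2}+|u-v|)$. Since $\sqrt{\ell(a,b)}=\sqrt b\,\chi(a/b)$, we get

$$\ell(a'_r,b_r\vee1)\le(1+\tau)\,\ell(a_r,b_r\vee1)+C_1,\qquad r<L.$$

It remains to check that the move increases $\sum_r a_r\log^+(1/b_r)$ by at most $C_1$. If $\lambda_j\ge\delta$, this holds because $b_r/b_{r'}\le C_1$ for $r\le r'<L$. If $\lambda_j<\delta$, then (b) with $C\ge L$ gives

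$$b_r\ge N_j(\lambda_j/\delta)^L/C_1\ge1/C_1,\qquad r<L.$$

This proves (3.10) and the Claim.

*Case (b).* Let $\phi$ be the given test and $\beta'\le\beta$ its type II error at $P$. The variance bound for $U$-statistics (Hoeffding 1948) gives $\operatorname{Var}U_\phi\le(n/m)\operatorname{Var}\phi\le z\beta'(1-\beta')$. Therefore

$$E_P(1-U_\phi)^2\le\beta'\big(1-(1-z)(1-\beta')\big)\le\beta(1-2\kappa)\le\beta(1-\kappa)^2.$$

Hence $P\{U_\phi<\kappa\}\le\beta$, and the Claim applies.

*Case (a).* Put $k=\lfloor z^3m\rfloor$, so that $k\ge n/z$ for large $n$. Let $B$ be the set of samples of size $k$ on which the average of $\phi$ over subsamples of size $n$ is less than $\kappa$. By Markov's inequality, the symmetric test $\phi_1=1-\mathbf 1_B$ has size at most $\alpha/\kappa$.

We show that $P^k(B)\le\tau\beta$. Assume $P^k(B)>0$, and let $\nu_l$ be the law of the first $l$ observations under $P^k(\cdot\mid B)$. By exchangeability and the chain rule, the increments of $l\mapsto\mathrm{KL}(\nu_l\|P^l)$ are non-decreasing. Thus

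$$\mathrm{KL}(\nu_n\|P^n)\le z\log\big(1/P^k(B)\big).$$

On the other hand, $\nu_n(1-\phi)\ge1-\kappa$ and $E_P\beta^{-(1-\phi)}\le2$. Applying (3.1) to $(1-\phi)\log(1/\beta)$ gives

$$\mathrm{KL}(\nu_n\|P^n)\ge(1-\kappa)\log(1/\beta)-\log2.$$

Consequently $P^k(B)\le(2\beta^{1-\kappa})^{1/z}$. Since $1-\kappa>z$, this is at most $\tau\beta$ for small $\beta$.

By Markov's inequality, $P\{U_{\phi_1}<1-\tau\}\le\beta$. The Claim, applied to $\phi_1$, completes the proof. $\square$

**Proof of Theorem 2.2.** Fix $z<1$ with $z^{-3}\le1+\delta$ and $z^4\ge1-\delta$. The terms $o(\cdot)$ refer to $t/(K+\log\Theta)\to\infty$, uniformly in all other parameters. By convexity $D(s)\le s\,\mathrm{KL}(P\|P_0)\le s\log\Theta$, so $s_\alpha\to\infty$.

Let $\theta$ be a random vector taking finitely many values in $[0,\Theta]^N$. Given $\theta$, let the $Y_i$ be independent Poisson variables with means $sp_{0i}\theta_i$. Let $\Lambda_s$ be the density of $Y$ with respect to $\Pi_{sq}$. Put $J(s)=E\log\Lambda_s(Y)$ and

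$$\hat\theta_i=E[\theta_i\mid Y]=\Lambda_s(Y+e_i)/\Lambda_s(Y),$$

where $e_i$ is the $i$th unit vector. Differentiation gives the known identity (compare Atar and Weissman 2012)

$$J'(s)=\sum_i p_{0i}\,E(\hat\theta_i\log\hat\theta_i-\hat\theta_i+1)\ge0.$$

For independent Poisson variables, the Poincaré inequality states that $\operatorname{Var}f(Y)\le\sum_i EY_i\,E(f(Y+e_i)-f(Y))^2$. Apply it conditionally on $\theta$, and use the elementary inequality $u\log^2u\le(2+\log^+u)(u\log u-u+1)$. We obtain

$$E\operatorname{Var}(\log\Lambda_s\mid\theta)\le s\sum_i p_{0i}\,E\,\hat\theta_i\log^2\hat\theta_i\le(2+\log\Theta)\,sJ'(s).\tag{3.11}$$

(i) Let $\theta$ be the vector $(p_i/p_{0i})$ permuted at random within classes. The conditional law of $\Lambda_s$ then does not depend on $\theta$.

By convexity of the divergence, Lemma 3.1 and Proposition 3.1 with $Q_i=\pi_{sp_i}$,

$$J(zs)\le(1+\tau)D(s)+C_1K.$$

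Since $D(zs_\alpha)\le zt$, a small $\tau$ gives $J(z^2s_\alpha)\le\sqrt z\,t$ eventually. Hence there is $s\in[z^3s_\alpha,z^2s_\alpha]$ with $sJ'(s)\le t/\log(1/z)$.

At this $s$, the variable $\log\Lambda_s$ has mean at most $\sqrt z\,t$ and, by (3.11), variance $o(t^2)$. So every symmetric level $\alpha$ test based on a Poisson$(s)$ number of observations has power at most

$$\alpha\exp(z^{1/4}t)+\Pr\{\log\Lambda_s>z^{1/4}t\}=o(1).$$

Such a sample contains at least $(1-\delta)s_\alpha$ observations with probability $1-o(1)$. This proves (i).

(ii) Now let the $\theta_i$ be independent, each drawn at random from the ratios $p_l/p_{0l}$ of its class. Then $J=D$ and

$$\log\Lambda_s(y)=\sum_j\sum_{i\in I_j}f_j(y_i),\qquad f_j=\log\Big(N_j^{-1}\sum_{i\in I_j}\pi_{sp_i}\Big/\pi_{sq_j}\Big).$$

The value $-\infty$ is allowed for a class to which $P$ gives no mass. For independent $Y_i\sim\pi_{sp_i}$, this statistic has mean $D(s)$, and its variance equals the left side of (3.11).

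Since $\int_{s_\alpha}^\infty D'/D^2\le1/t$, there is $s\in[s_\alpha/z,s_\alpha/z^2]$ with

$$sD'(s)\le D(s)^2/(t\log(1/z)).$$

At this $s$ we have $D(s)\ge t/z$, and the variance is $o(D(s)^2)$.

Put $w=s/n\le z$, $h_j=T_wf_j$ and $S=\sum_j\sum_{i\in I_j}h_j(\eta_i)$. Jensen's inequality and (3.3) give

$$E_0e^S\le(1-z)^{-1},\qquad E_P|S-D(s)|=o(D(s)).$$

The test rejecting when $S\ge t-\log(1-z)$ therefore has level $\alpha$ and power $1-o(1)$.

(iii) Apply (ii) with a smaller $\delta$, and then case (a) of Theorem 2.1. $\square$

**Proof of Theorem 2.1, case (c).** Let $C_a\ge2$ be the constant of case (a) for the tolerance $\delta/2$. We may assume $\beta>1/C_a$. Apply Theorem 2.2 with a small tolerance $\delta'<\min(\delta,1/C_a)$.

The given test has power at least $\delta$, so $n>(1-\delta')s_\alpha$ by (i). By (ii), some symmetric test based on $\lceil(1+\delta')n/(1-\delta')\rceil$ observations has type II error at most $1/C_a$. For small $\delta'$ and large $n$, this sample size is at most $m/(1+\delta/2)$. Case (a) completes the proof. $\square$

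**Proof of Lemma 2.1.** Write $\lambda=\lambda_n$ and $u=N^{-1}\sum_i\pi_{np_i}/\pi_\lambda-1$. By (3.4), $u=u_0+u_1$, where $u_0=\lambda\varepsilon(n)c_2/\sqrt2$ and

$$\pi_\lambda u_1^2=\sum_{r\ge3}\frac{\lambda^r}{r!}\Big(\frac1N\sum_i\varepsilon_i^r\Big)^2=o(\pi_\lambda u_0^2).$$

Since $\pi_\lambda c_2^4=O(1+\lambda^{-2})$, we also have $\pi_\lambda u_0^4=o(\pi_\lambda u_0^2)$. Hence, for each fixed $a>0$, the set $\{|u|>a\}$ carries a negligible part of $\pi_\lambda u^2$. The function $\ell(1+u,1)$ lies between $0$ and $u^2$, and is equivalent to $u^2/2$ at zero. Thus $D(n)\sim N\pi_\lambda u_0^2/2=n^2\varepsilon^2(n)/(4N)$. $\square$

**Proof of Theorem 2.3.** Choose $\gamma\in(0,1)$ so that $\kappa=(1-\gamma)/((1+\gamma)(1+2\gamma))$ satisfies $\kappa^2\ge1-\delta$. Group the cells into classes within which the $p_{0i}$ differ by a factor of at most $1+\gamma$. This can be done with

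$$K\le1+\frac{\log(\max p_{0i}/\min p_{0i})}{\log(1+\gamma)}.$$

Let $\tilde P_0=(\tilde p_i)$ be obtained by averaging $P_0$ within classes.

Consider the following randomization. An observation in cell $i$ is kept with probability $(1-\gamma)\tilde p_i/p_{0i}$, and is otherwise replaced by a draw from $\tilde P_0$. This sends $P_0$ to $\tilde P_0$. It sends $P$ to $(\tilde p_i(1+y_i))$, where

$$y_i=(1-\gamma)\Big(\varepsilon_i-\sum_l\tilde p_l\varepsilon_l\Big).$$

We claim that, for every admissible $\varphi$,

$$\sum_i p_{0i}\,\varphi(\kappa\varepsilon_i)\le\sum_i\tilde p_i\,\varphi(y_i).\tag{3.12}$$

Put $a=\sum\tilde p_iy_i^+=\sum\tilde p_iy_i^-$ and $b=\sum p_{0i}y_i$. Then $(1-\gamma)\varepsilon_i=y_i-b$ and $|b|\le2\gamma a$. By Jensen's inequality,

$$\varphi(-b/2\gamma)\le\max\{\varphi(a),\varphi(-a)\}\le\sum_i\tilde p_i\varphi(y_i).$$

Convexity now gives $\sum\tilde p_i\varphi((y_i-b)/(1+2\gamma))\le\sum\tilde p_i\varphi(y_i)$. Since $p_{0i}\varphi(u/(1+\gamma))\le\tilde p_i\varphi(u)$, (3.12) follows. The same argument applies to the reverse randomization, in which $P_0$ and $\tilde P_0$ change roles.

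Apply the given test after the reverse randomization. This yields a level $\alpha$ test of $\tilde P_0$ whose type II error is at most $\beta$ on the set $\{\sum\tilde p_i\varphi(\kappa y_i)\ge\rho\}$. That set is invariant under permutations within classes, so the test can be symmetrized without loss.

By Theorem 2.1, the $W$-test of $\tilde P_0$ based on $m$ observations has type II error at most $\beta$ on the same set. Let $\Psi_m$ be this $W$-test applied after the first randomization. Inequality (3.12) for the function $\varphi(\kappa\,\cdot)$ shows that $\Psi_m$ has the required property. $\square$

**Proof of Theorem 2.4.** (i) Put $d=\lfloor t/A\rfloor-1$ and merge the classes into $d+1$ groups. Consider alternatives for which $\varepsilon_i$ is constant on each group. The group totals are then sufficient, so the Neyman–Pearson tests are symmetric.

Keep $P_0$ and $\alpha$ fixed and let $m\to\infty$. The local experiments converge to $N(\vartheta,I_d)$, with $|\vartheta|^2=m\sum p_{0i}\varepsilon_i^2$. Along a subsequence, the power functions of $\psi_m$ converge to that of a level $\alpha$ test in the limit experiment (van der Vaart 1998, Chapter 15). Averaging over rotations shows that, at some point of the sphere $|\vartheta|^2=x$, this power is at most that of the chi-square test.

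Take $x=(2+\kappa)t$, where $\kappa=\log(1+2A)/(2A)$. At that point the chi-square statistic is $d+x+O_P(\sqrt t)$. For $x'=(2+3\kappa/2)t$, Cramér's theorem gives, as $t\to\infty$,

$$-\log\Pr\{\chi_d^2>d+x'\}=\tfrac12\big(x'-d\log(1+x'/d)\big)+o(t)\le(1-\kappa/4+o(1))\,t.$$

So the critical value exceeds $d+x'$, and for large $t$ the power is less than $1-\beta$. At the same alternatives,

$$\lim_{m\to\infty}\frac{n^*}{m}=\frac{(\Phi^{-1}(1-\alpha)+\Phi^{-1}(1-\beta))^2}{x}.$$

The right side tends to $2/(2+\kappa)<1$ as $t\to\infty$. This proves (i).

(ii) Choose an integer $k$ with $N\lambda_n^k\to0$. Let $P_1$ and $P_2$ give probabilities $a_1/n$, $a_2/n$, $a_3/n$ to the first three cells, where $a=(2,1,1)$ and $a=(2,2,1)$ respectively. The remaining mass is spread equally over the other cells. All laws below are those of the ordered frequencies.

Put $v=(k+4,k+1,k+1)$ and $v'=(k+3,k+3,k)$. Let $B_v$ be the event that the three largest frequencies form $v$ and all others are below $k$. Define $B_{v'}$ likewise. With $\Delta=3\binom N3\lambda_n^{3k+6}\to0$ and $v!=v_1!v_2!v_3!$, we have

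$$P_0(B_v)\sim\Delta/v!,\qquad P_0(B_{v'})\sim\Delta/v'!.$$

Under $P_s$, $s=1,2$, the last $N-3$ frequencies are all below $k$ with probability $1-o(1)$. Given this, and given that the first three form an arrangement of $v$, the law is $P_0(\cdot\mid B_v)$. Hence, up to $o(1)$ in total variation,

$$P_s=(r_{sv}/\Delta)P_0\quad\text{on }B_v,\qquad r_{sv}=e^{-a_1-a_2-a_3}\sum a_1^{u_1}a_2^{u_2}a_3^{u_3},\tag{3.13}$$

where the sum runs over the three arrangements $u$ of $v$. The same holds for $v'$. Direct calculation gives

$$r_{1v}/r_{1v'}=20/17,\qquad r_{2v}/r_{2v'}=17/20.$$

Let $r=(r_{1v}+r_{1v'})/2$. Let $\phi_1$ reject when $dP_1/dP_0>r/\Delta$, and let $\alpha_n\le\Delta/r$ be its size. Consider any symmetric level $\alpha_n$ test $\psi$ based on $n$ observations. Then

$$E_1\phi_1-E_1\psi\ge\int(\phi_1-\psi)\,d\big(P_1-rP_0/\Delta\big)\ge c_1\big(1-E_0[\psi\mid B_v]+E_0[\psi\mid B_{v'}]\big)-o(1)\tag{3.14}$$

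for some $c_1>0$. For the second inequality, note that every point contributes non-negatively to the integral, and that $\phi_1$ maximizes each contribution. We may therefore restrict the integral to $B_v\cup B_{v'}$, replace $\phi_1$ by the indicator of $B_v$, and use (3.13).

Thus either $\psi$ falls short at $P_1$ by $c_1/2-o(1)$, or $E_0[\psi\mid B_v]\ge1/2\ge E_0[\psi\mid B_{v'}]$. In the second case, transfer null rejection probability $\frac12\min(P_0(B_v),P_0(B_{v'}))$ from $B_v$ to $B_{v'}$. The size is unchanged, and by (3.13) the power at $P_2$ increases by an amount bounded away from zero. In both cases $\psi$ has a shortfall of at least some $c_2>0$.

A test based on $m\le(1+c)n$ observations can be run on $n$ observations, padded if necessary with simulated uniform ones. This preserves its size and symmetry. It changes each power by at most $5c$, because $P_s$ is within $5/n$ of $P_0$ in total variation. For small $c$, a shortfall of at least $c$ remains.

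It remains to check that the optimal powers are non-degenerate. Taking $\psi=\phi_1$ in (3.14) shows that $E_0[\phi_1\mid B_v]\to1$. By (3.13), both optimal powers are therefore bounded away from zero.

They are also bounded away from one. Under $P_s$ the first three cells are empty with probability at least $e^{-5}-o(1)$. Given this event, the sample has the null law conditioned on an event of null probability $1-o(1)$, so any level $\alpha_n$ test rejects with probability $o(1)$. $\square$

## Conclusion

The chi-square and likelihood ratio tests exchange places as the alternative moves away from uniformity. The $W$-test is asymptotically at least as efficient as both, and as every other symmetric test, on either side of the transition and within it.

*Sparse and dense models.* As the level tends to zero, the $W$-test is efficient against every sequence of alternatives.

*Very sparse models.* The same holds if the power tends to one, or if $\log\Theta=o(\log(1/\alpha))$. For $N\ge n^{1+\gamma}$ and non-degenerate power, alternatives with three heavy cells show that no test is efficient against all alternatives.

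*General hypotheses.* A Hoeffding-type theorem holds for symmetric tests when the number of distinct null probabilities is $o(\log(1/\alpha))$, and this condition is necessary.

The constants have not been optimized, and the choice of $z$ in (2.2) is made for asymptotic purposes. The best rate in $n_W/n^*\to1$, and the best choice of $z$ at conventional levels, remain open.
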